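# Adaptive Discovery of Sparse Signals Reduces to Noiseless Threshold Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—The risk functions attainable by multi-step adaptive sensing are characterized for the detection of a sparse signal with arbitrary unknown amplitudes and signs. A procedure with $K$ looks and sensing energy $m$ is shown to be asymptotically equivalent to a non-adaptive list of noiseless queries "is $|x_i|\ge\theta$?", each priced at $2\theta^{-2}$ times the $K$-fold iterated logarithm of $m\theta^2$. The equivalence has the sharp constant and holds for all sparse signals simultaneously. Up to constant factors, it also holds for dense signals and unlimited feedback. Exact limiting minimax risks follow, both for signals of unknown sparsity and for signals constrained only in Euclidean norm.**

## I. Introduction

A sensor network or a screening assay must often decide whether any one of a great many sites is active. The basic model for this task is

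$$Y_i=x_i+Z_i,\qquad i=1,\dots,n,\tag{1}$$

where the $Z_i$ are independent standard Gaussian variables and the question is whether $x=0$. Suppose that a fraction $n^{-\beta}$ of the entries equal $\mu$, with $1/2<\beta<1$, and the rest are zero. Detection from (1) then requires $\mu$ of order $\sqrt{\log n}$ [2], [3]. Haupt, Castro and Nowak [1] showed that spreading the same sensing energy over several looks, and discarding unpromising entries after each, lowers this threshold.

Later work, reviewed in Section III, lowered it much further for particular classes of signals. The best procedure depends on the class, because energy can be spent either coarsely on many entries or finely on a few. This raises a more basic question: which sets of signals can a single procedure detect, given its energy and its number of looks?

We answer this question by reducing the noisy adaptive problem to one with neither noise nor feedback. To every procedure we associate a list of threshold queries that has essentially the same cost and performs essentially as well at every sparse signal. Conversely, a simple resampling algorithm implements any such list. These algorithms therefore form an asymptotically complete class.

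One consequence bears directly on the setting of [1]. With energy $n$ and a fixed number $K\ge2$ of looks, a single procedure has total error probability at most

$$\exp\left(-\frac{\|x\|_2^2}{2\log n\,\log^{(K)}n}\right)+o(1)$$

uniformly over $x\in\mathbb R^n$, where $\log^{(K)}$ is the $K$-fold iterated logarithm. This bound is minimax, including its constant.

Section II sets out the models and Section III reviews earlier results. The procedure is described in Section IV and the main results are stated in Section V. Section VI discusses their scope, and the Appendix contains the proofs.

## II. Signal and Observation Models

The signal is an arbitrary vector $x\in\mathbb R^n$. We call it *$\epsilon$-sparse* if at most $\epsilon n$ of its entries are nonzero. For comparison with [1] we also use the random model in which the entries are independent and

$$x_i=\begin{cases}\mu&\text{with probability }n^{-\beta},\\0&\text{otherwise.}\end{cases}\tag{2}$$

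A *procedure with $K$ looks and energy $m$*, where $1\le K\le\infty$, observes

$$Y^{(j)}=\phi^{(j)}\cdot x+Z^{(j)},\qquad j=1,\dots,K.\tag{3}$$

The product is entry-wise, and the $Z^{(j)}$ are independent standard Gaussian vectors. Each sensing vector $\phi^{(j)}$ may depend on the earlier looks and on an independent random seed $U$. We require $\sum_j\|\phi^{(j)}\|_2^2\le m$ for every outcome. The setting of [1], with $k$ refinement steps, is $m=n$ and $K=k+1$.

The procedure ends with a decision $\psi\in\{0,1\}$, and its *risk* at $x$ is

$$R(x)=P_0(\psi=1)+P_x(\psi=0).$$

Under $P_x$ the entries of $x$ are first arranged in uniformly random order. A procedure can perform this relabeling itself, so our upper bounds hold for every fixed arrangement. Our lower bounds apply to every permutation-invariant class or prior, including (2).

We compare (3) with a noiseless model. A *design* is a possibly random vector of thresholds $\theta\in(0,\infty]^n$, chosen without seeing any data. Its *miss probability* is

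$$M_\theta(x)=\Pr\big(|x_i|<\theta_i\text{ for all }i\big),$$

where $x$ is again arranged in random order, independently of $\theta$. To price a design, put

$$\ell_1(u)=\max(2,\log u),\qquad \ell_{j+1}=\ell_1\circ\ell_j,\qquad \ell_\infty\equiv2,\qquad \kappa(u)=\frac{2\ell_K(u)}{u},$$

with $\kappa(\infty)=0$. The design has *load at most $W$* if, almost surely,

$$\sum_{i=1}^n\kappa(m\theta_i^2)\le W.\tag{4}$$

The load is the total price of the queries as a fraction of the energy $m$. By induction on $j$, for $c\ge1$,

$$\ell_j(cu)\le\sqrt c\,\ell_j(u),\qquad \ell_j(u^2)\le2\ell_j(u).\tag{5}$$

In particular, $\kappa$ decreases continuously and strictly from $\infty$ to $0$. Multiplying $m$ by $c$ divides the load by at least $\sqrt c$.

## III. Known Detection Thresholds

Let $\rho^*(\beta)$ equal $\beta-1/2$ on $(1/2,3/4]$ and $(1-\sqrt{1-\beta})^2$ on $(3/4,1)$. Under (1) and (2) with $\mu=\sqrt{2r\log n}$, the optimal risk tends to zero if $r>\rho^*(\beta)$ and to one if $r<\rho^*(\beta)$ [2], [3]. The main result of [1] is the following.

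*Theorem 3.1 ([1]): Fix $K$, $\beta\in(1/2,1)$ and $r\in(0,1)$, and let $m=n$ and $\mu=\sqrt{2r\log n}$. A $K$-look procedure that uses neither $\beta$ nor $r$ has vanishing risk under (2) whenever $r>K2^{1-K}\rho^*(\beta)$.*

With about $\log_2\log n$ looks, Distilled Sensing [4] detects a sufficiently large constant amplitude. For signals with $s$ equal nonzero entries, Castro [5] proved that risk $\alpha$ requires $\mu^2\ge(2n/sm)\log(1/2\alpha)$. By subsampling the entries, he also showed that $\mu^2>32(n/sm)\log\log\log n$ suffices when $s>\log\log\log n$ is known. In the related search for one rare atypical population, sequential tests attain the optimal order when the parameters are known [6], and come within logarithmic factors when they are not [7].

Several ideas used below have precedents. Iterated logarithms as the cost of limited feedback, and the elimination schedule that attains them, are due to Agarwal et al. [8]. A round-by-round change of measure for such lower bounds appears in [9]. Dividing effort among scales is Levin's work investment strategy; see [10]. Lee and Valiant [11] decompose adaptive lower bounds into single-coordinate contributions. Zhang et al. [12] sum such contributions over geometric scales in an estimation problem.

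These works bound the cost of particular problems. To our knowledge, none of them characterizes the attainable risk functions or gives the limiting risks of Section V.

## IV. Graded Testing and Resampling

Algorithm 1 implements a design. Like the procedure of [1], it measures the surviving entries and discards those with small observations. Here, however, each entry has its own target amplitude $\theta_i$, and the tests become more stringent along a tower of exponentials, as in [8].

> **Algorithm 1: Graded Testing and Resampling.**
>
> **Input:** Looks $K$, energy $m$, design $\theta$, margin $\delta>0$.
>
> **Initialize:** Draw $\theta$ and set $I^{(1)}\leftarrow\{i:\theta_i<\infty\}$. For $i\in I^{(1)}$, set $u_i=m\theta_i^2$,
> $$K_i=\min\big(K,\ \min\{j\ge1:\ell_j(u_i)=2\}\big),\qquad h_{ij}=\ell_{K_i-j+1}(u_i)\quad(1\le j\le K_i).$$
>
> **Refinement:** For $j=1,2,\dots$, while $I^{(j)}\neq\emptyset$:
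> 1. Set $\phi_i^{(j)}=(1+2\delta)\sqrt{2h_{ij}}/\theta_i$ on $I^{(j)}$, and zero elsewhere.
> 2. If this look would exceed the budget, stop with $\psi=1$. Otherwise observe $Y^{(j)}$.
> 3. Set $I^{(j+1)}\leftarrow\{i\in I^{(j)}:|Y_i^{(j)}|\ge(1+\delta)\sqrt{2h_{ij}}\}$.
> 4. If some $i\in I^{(j+1)}$ has $K_i=j$, stop with $\psi=1$.
>
> **Output:** $\psi=0$ if no entry remains.

The fraction of the energy spent in the first look is $(1+2\delta)^2$ times the sum in (4). Each test removes so many zero entries that the later looks are cheap. An entry with $|x_i|\ge\theta_i$ is nevertheless likely to pass every test.

## V. Main Results

The first theorem gives the sharp equivalence between the two models.

*Theorem 5.1: For every $\eta\in(0,1)$ there is a number $H$, depending only on $\eta$, such that the following hold for all $n,m,K,\epsilon$ with $\ell_K(1/\epsilon)\ge H$.*

*(i) For every design $\theta$ of load at most $1-\eta$, some instance of Algorithm 1 with $K$ looks and energy $m$ satisfies*
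$$R(x)\le M_\theta(x)+\eta\quad\text{for all $\epsilon$-sparse }x.$$

*(ii) For every procedure with $K$ looks and energy $m$, there is a design $\theta$ of load at most $1+\eta$ such that*
$$M_\theta(x)\le R(x)+\eta\quad\text{for all $\epsilon$-sparse }x.$$

For fixed $K$, the hypothesis holds as soon as $\epsilon$ is small enough. It also permits $K$ to grow slowly.

The design in (ii) does not depend on $x$. By (5), any procedure can therefore be replaced by Algorithm 1, with the same number of looks and $(\frac{1+\eta}{1-\eta})^2$ times the energy, at a loss of at most $2\eta$ in risk at every sparse signal. Likewise, take any class of $\epsilon$-sparse signals, and let $M^*(W)$ be its minimax miss probability over designs of load at most $W$. The minimax risk of the class lies between $M^*(1+\eta)-\eta$ and $M^*(1-\eta)+\eta$.

The second theorem removes the restrictions on sparsity and on the number of looks, at the cost of a constant factor.

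*Theorem 5.2: For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $n$, $m$ and $1\le K\le\infty$, statements (i) and (ii) hold for all $x\in\mathbb R^n$, with the loads $1-\eta$ and $1+\eta$ replaced by $1/C_\eta$ and $C_\eta$.*

We give three consequences. The first is the sharp counterpart of Theorem 3.1, in which one procedure must serve a range of sparsity levels.

*Corollary 5.3: Fix $K<\infty$ and let $m=n$. Let $r(\cdot)$ be positive and continuously differentiable on $[\beta_0,\beta_1]$, where $0<\beta_0<\beta_1<1$. Let $R_\beta$ be the risk under (2) with amplitude*
$$\mu_\beta=\sqrt{2r(\beta)\,n^{\beta-1}\log n\;\ell_K(n)}.$$
*Put $\chi(\beta)=1$ if $K\ge2$, and $\chi(\beta)=\beta$ if $K=1$. Then, as $n\to\infty$,*
$$\inf_{\text{procedures}}\ \sup_{\beta_0\le\beta\le\beta_1}R_\beta\ \longrightarrow\ e^{-1/\mathcal I},\qquad \mathcal I=\int_{\beta_0}^{\beta_1}\frac{\chi(\beta)}{r(\beta)}\,d\beta.$$

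The critical amplitude is thus polynomially smaller than in Theorem 3.1, with the same number of looks and without knowledge of $\beta$. There is also no single optimal boundary in the $(\beta,r)$ plane. Sensitivity at one sparsity level can be traded for sensitivity at another, and $\mathcal I$ gives the exact rate of exchange.

The next result assumes nothing about the signal except its norm.

*Corollary 5.4: Fix $K<\infty$ and let $m=n$. Put $D_n=2\log n\,\ell_K(n)$ if $K\ge2$, and $D_n=\log^2n$ if $K=1$. There are $K$-look procedures with*
$$R(x)\le\exp(-\|x\|_2^2/D_n)+o(1)\quad\text{uniformly in }x\in\mathbb R^n.$$
*For every $r>0$, the minimax risk over $\{x:\|x\|_2^2\ge rD_n\}$ tends to $e^{-r}$.*

Finally, the value of additional feedback can be bounded for all classes at once.

*Corollary 5.5: For every $\eta\in(0,1)$ there is a constant $C'_\eta$ with the following property. Given $n\ge2$, $K\ge1$, and any procedure with energy $m$ and arbitrarily many looks, there is a $K$-look procedure with energy $C'_\eta\,\ell_K(n)\,m$ whose risk is larger by at most $2\eta$ at every $x\in\mathbb R^n$.*

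## VI. Discussion and Conclusions

The converse statements cover procedures that pool weak evidence across entries, as Higher Criticism does. They show that pooling brings no first-order benefit for sparse signals once the energy may be allocated freely. The case $K=1$ also shows that uniform allocation is not the best non-adaptive scheme, contrary to a remark in [1, Sec. II]. The polynomial gain comes from unequal allocation, as in the subsampling of [5]. Each further look then replaces the logarithmic factor in the price of a query by its logarithm.

Our error terms are additive, so they do not determine the rate at which a vanishing risk decays. We also do not identify sharp constants when $\ell_K(1/\epsilon)$ stays bounded, where only Theorem 5.2 applies.

## VII. Appendix

Below, $C$ denotes an absolute constant that may change from line to line. We begin with one lemma on designs and one on Algorithm 1. Write $N(a)=|\{i:\theta_i\le|a|\}|$.

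*Lemma 7.1: For a deterministic design, $M_\theta(x)\le\exp\big(-\frac1n\sum_kN(x_k)\big)$. If $N(x_k)=n$ for some $k$, then $M_\theta(x)=0$.*

*Proof:* Order the thresholds increasingly, and let $n_i$ count the entries of magnitude at least $\theta_i$. If the first $i-1$ queries miss, none of these $n_i$ entries occupies one of the first $i-1$ positions. Query $i$ then hits with conditional probability at least $n_i/n$. Since $\sum_in_i=\sum_kN(x_k)$, the first claim follows. The second is immediate. ∎

*Lemma 7.2: Suppose that $\theta$ has load at most $W$, that $w=(1+2\delta)^2W<1$, and that $\ell_K(m\theta_i^2)\ge h$ whenever $\theta_i<\infty$. Then Algorithm 1 satisfies, for every $x$,*
$$R(x)\le M_\theta(x)+\frac{2\xi}{1-w},\qquad \xi=\frac{2e^{-\delta^2h}}{1-e^{-\delta^2}}.$$

*Proof:* Condition on $\theta$, and put $h_{i,K_i+1}=u_i$. Then $h_{i,j+1}\le e^{h_{ij}}$ for $j\le K_i$, with equality when $j\ge2$. Also $h_{i1}=\ell_K(u_i)\ge h$, and $h_{ij}$ is nondecreasing in $j\le K_i$. Hence $\sum_{j\le K_i}e^{-\delta^2h_{ij}}\le\xi$.

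Consider the unrestricted run, in which each entry continues until it fails a test or passes its last one. We use $\Pr(|Z|\ge z)\le e^{-z^2/2}$. An entry with $|x_i|\ge\theta_i$ fails test $j$ with probability at most $e^{-\delta^2h_{ij}}$. Stopping early always gives $\psi=1$, so $P_x(\psi=0)\le M_\theta(x)+\xi$.

A zero entry passes test $j$ with probability at most
$$e^{-(1+\delta)^2h_{ij}}\le e^{-\delta^2h_{ij}}/h_{i,j+1}.$$
By (4), $\sum_i1/u_i\le W/4$. Under $P_0$, some entry therefore passes its last test with probability at most $\xi/4$.

The first look uses energy at most $wm$. Under $P_0$, the expected energy of all later looks is at most
$$\sum_i\sum_{j<K_i}\frac{e^{-\delta^2h_{ij}}}{h_{i,j+1}}\cdot\frac{2(1+2\delta)^2h_{i,j+1}\,m}{u_i}\le\frac{\xi m}{2}.$$
By Markov's inequality, the budget is exceeded with probability at most $\xi/(2(1-w))$. Adding the three bounds proves the lemma. ∎

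### A. Proof of Theorem 5.1

We take $H>2$, so that $\epsilon\le e^{-H}$. By (5), $\ell_K(\epsilon^{-1/2})\ge H/2$.

For part (i), set to $\infty$ every threshold with $m\theta_i^2<\epsilon^{-1/2}$. By (4) there are at most $\epsilon^{-1/2}$ of these. Each meets a nonzero entry with probability at most $\epsilon$, so the miss probability rises by at most $\sqrt\epsilon$. Apply Lemma 7.2 with $\delta=\eta/8$ and $h=H/2$. Here $w\le e^{-\eta/2}$, and the total excess is below $\eta$ for large $H$.

Part (ii) has three steps. We compare the procedure with a design read off from its first look, up to an error that is additive over the entries of $x$. We then bound this error summed over amplitude scales. Finally, we absorb it with a cheap supplementary design.

**Setup.** By rescaling, assume $m=1$. Embed the looks in continuous time by setting $\phi(v)=\phi^{(j)}$ on $(j-1,j]$ and
$$dY_i(v)=\phi_i(v)x_i\,dv+dB_i(v),$$
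where the $B_i$ are independent Brownian motions. Look $j$ is the increment of $Y$ over $(j-1,j]$. The *data* are $U$ and the path of $Y$, with their natural filtration. Define
$$t_{ij}=(\phi_i^{(j)})^2,\qquad T_i(v)=\int_0^v\phi_i^2,\qquad S_i(v)=\int_0^v\phi_i\,dY_i,\qquad L_i^a=e^{aS_i-a^2T_i/2}.$$

Since $\sum_iT_i(K)\le1$, Novikov's condition holds, and these processes have limits when $K=\infty$. We use Girsanov's theorem [13, Sec. 3.5] in the following form. For stopping times $\tau_i\le K$ and a set $J$ of positions, $\prod_{i\in J}L_i^{a_i}(\tau_i)$ is a probability density with respect to $P_0$. Under the resulting law, $U$ keeps its distribution and the $Y_i$ with $i\notin J$ remain independent Brownian motions. If every $\tau_i=K$, this is the law of the data when the signal equals $a_i$ at each $i\in J$ and vanishes elsewhere.

Fix $\delta\in(0,1/2]$ and put $\gamma=1-\delta$. Define $\theta^*$ by
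$$\gamma^2\kappa\big((\theta_i^*)^2\big)=t_{i1}.$$
This vector depends only on $U$, and it is a design of load at most $\gamma^{-2}$.

For $a\ne0$, let $\Lambda(a)=\exp(\gamma\ell_1(a^2))\ge e$. Let $\bar L_i^a$ be the terminal value of $L_i^a$ stopped on reaching $\Lambda(a)$. Put
$$A_i^a=\{|a|<\theta_i^*,\ \bar L_i^a=\Lambda(a)\},\qquad q(a)=\Lambda(a)\sum_iP_0(A_i^a),$$
$$g(a)=|a|\sqrt{\Lambda(a)}+q(a),\qquad g(0)=0.$$

For $\Lambda\ge1$ and $0<y\le\Lambda$ we have $(y-1)^2\le2\Lambda(y-1-\log y)$. Hence, under any law $Q$ for which $Y_i$ is a Brownian motion, optional stopping gives
$$\mathbb E_Q(\bar L_i^a-1)^2\le\Lambda(a)\,a^2\,\mathbb E_QT_i(K).\tag{6}$$
Chebyshev's inequality then gives $q(a)\le4a^2$, and so
$$|a|\le g(a)\le e|a|+5a^2.\tag{7}$$

*Lemma 7.3: For every $x\in\mathbb R^n$,*
$$M_{\theta^*}(x)\le R(x)+\frac6n\sum_kg(x_k).$$

*Proof:* First suppose that $x$ has $s\le n/2$ nonzero values $a_1,\dots,a_s$. Let $\pi(1),\dots,\pi(s)$ be their random positions. For $J\subseteq\{1,\dots,s\}$, define a joint law $Q_J$ as follows: $\pi$ is uniform, and given $\pi$ the data have density $\prod_{k\in J}\bar L_{\pi(k)}^{a_k}$ with respect to $P_0$. Write $Q_*$ when $J$ is the full set, and $Q_{-k}$ when only $k$ is omitted.

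Let $k\notin J$, and condition on the restriction of $\pi$ to $J$. Let $Q$ be the conditional law of the data under $Q_J$. Let $I$ be the set of positions outside $\pi(J)$, so that $|I|\ge n/2$. Adding $k$ to $J$ multiplies the conditional density of the data by $|I|^{-1}\sum_{i\in I}\bar L_i^{a_k}$.

Under $Q$, the variables $\bar L_i^{a_k}-1$ with $i\in I$ are bounded stochastic integrals against independent Brownian motions. They are therefore centered and uncorrelated. By (6) and Cauchy–Schwarz, the laws of the data under $Q_J$ and $Q_{J\cup\{k\}}$ differ in total variation by at most
$$d_k=|a_k|\sqrt{\Lambda(a_k)}/n.$$
In particular, the law of the data under $Q_*$ is within $d=\sum_kd_k$ of $P_0$.

We next bound the probability of $F=\bigcup_kA_{\pi(k)}^{a_k}$. Define the following functions of the data:
$$V_k=\frac{\Lambda(a_k)}n\sum_i\mathbf 1(A_i^{a_k}),\qquad V=\sum_kV_k.$$
Then $\mathbb E_0V=\frac1n\sum_kq(a_k)$. Averaging over $\pi(k)$, and using $\bar L_i^{a_k}=\Lambda(a_k)$ on $A_i^{a_k}$, we obtain
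$$Q_*\big(A_{\pi(k)}^{a_k},\,V\le1\big)\le2\,\mathbb E_{-k}\big[V_k\mathbf 1\{V\le1\}\big]\le2\,\mathbb E_*\big[V_k\mathbf 1\{V\le1\}\big]+2d_k.$$
The last step holds because the integrand lies in $[0,1]$. Summing over $k$ and adding $Q_*(V>1)$ gives
$$Q_*(F)\le2\,\mathbb E_*\min(V,1)+2d\le2\,\mathbb E_0V+4d.$$

Let $G$ be the event that $|a_k|<\theta^*_{\pi(k)}$ for all $k$. It depends only on $(U,\pi)$, so $Q_*(G)=M_{\theta^*}(x)$. On $G\setminus F$ none of the factors defining $Q_*$ has been stopped, so $Q_*$ and $P_x$ agree there. Consequently,
$$P_x(\psi=0)\ge Q_*(G)-Q_*(F)-Q_*(\psi=1)\ge M_{\theta^*}(x)-P_0(\psi=1)-5d-2\,\mathbb E_0V.$$
This proves the claim, with $5$ in place of $6$, when $s\le n/2$.

For general $x$, set to zero all but the $\lfloor n/2\rfloor$ entries of largest magnitude. This cannot decrease $M_{\theta^*}$. The largest removed magnitude $a_*$ is at most $\frac2n\sum_k|x_k|$. For each arrangement, the Kullback–Leibler divergence between the old and new laws is at most $a_*^2/2$, since the energy is at most one. By Pinsker's inequality and (7), the risk changes by at most $a_*/2\le\frac1n\sum_kg(x_k)$. ∎

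The next lemma shows that the same energy cannot be useful at many amplitude scales.

*Lemma 7.4: Let $\nu$ range over a finite set of integers. Suppose that $2^\nu\le|a_\nu|<2^{\nu+1}$ and $\ell_K(a_\nu^2)\ge h\ge2$ for each $\nu$. Then*
$$\sum_\nu\kappa(a_\nu^2)\,q(a_\nu)\le C\delta^{-4}h^{-2}.$$

*Proof:* We split the amplitudes into two groups.

*Amplitudes with $\ell_K(a^2)=2$.* These occur only if $h=2$. Let $\tau$ be the first time that $L_i^a=e$, or $K$ if there is no such time. Optional stopping gives $\Lambda(a)P_0(A_i^a)\le e\,P_0(L_i^a(\tau)=e)$. Applying Itô's formula to $f(y)=(y-2)_+^3$ yields
$$\Lambda(a)P_0(A_i^a)\le C\,\mathbb E_0f(L_i^a(\tau))\le Ca^2\,\mathbb E_0\int_0^K\mathbf 1\{2\le L_i^a\le e\}\,dT_i.\tag{8}$$

Fix a time, and write $S,T$ for the values of $S_i,T_i$. Suppose that $\log2\le aS-a^2T/2\le1$. If $a^2T\le aS$, then $\log2\le|a||S|\le2$. Otherwise $|S|/T<|a|<2|S|/T$. These two ranges meet at most five dyadic intervals, so the indicator in (8) is nonzero for at most five of the $a_\nu$.

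Multiply (8) by $\kappa(a^2)=4/a^2$ and sum over $\nu$ and $i$. This group contributes at most $C\sum_i\mathbb E_0T_i(K)\le C$.

*Amplitudes with $\ell_K(a^2)>2$.* Now $K$ is finite. Put $h_j=\ell_{K-j+1}(a^2)$. Then $h_1\ge h$, $h_j=e^{h_{j-1}}$ for $j\ge2$, and $\log\Lambda(a)=\gamma h_K$.

Let $P_i^a$ be the law of the data when the only nonzero entry is $a$, at position $i$. Then $\Lambda(a)P_0(A_i^a)=P_i^a(A_i^a)$. Under $P_i^a$, given the past, $\log L_i^a$ evolves during look $j$ as a Brownian motion with drift $1/2$, run for time $a^2t_{ij}$. Let $p(w,z)$ be the probability that such a motion gains $z$ within time $w$. Doob's inequality for fourth moments gives
$$p(w,z)\le\frac{3w^2}{(z-w/2)^4},\qquad w<2z.\tag{9}$$

Write $y_j=a^2t_{ij}/h_j$. On $A_i^a$ there is a smallest $j$ such that $\log L_i^a$ reaches $\gamma h_j$ by time $j$. We bound the contribution of each value of $j$ to $P_i^a(A_i^a)$.

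For $j=1$, the condition $|a|<\theta_i^*$ means $y_1<2\gamma^2$. Thus $\gamma h_1-a^2t_{i1}/2\ge\delta h_1/2$, and by (9) the contribution is at most
$$C\delta^{-4}h_1^{-2}\,\mathbb E_0\min(1,y_1^2).$$

For $j\ge2$, minimality implies that $\log L_i^a<\gamma h_{j-1}$ up to time $j-1$. Hence $L_i^a(j-1)\le h_j^\gamma$, and $\log L_i^a$ must gain at least $\gamma(h_j-\log h_j)\ge h_j/4$ during look $j$. Changing measure to $P_0$ at time $j-1$ bounds the contribution by
$$h_j^\gamma\,\mathbb E_0\,p(a^2t_{ij},h_j/4)\le Ch_j^\gamma\,\mathbb E_0\min(1,y_j^2).$$
Here we used (9) when $y_j\le1/4$, and $p\le1$ otherwise.

Multiply these bounds by $\kappa(a^2)=2h_1/a^2$. We have
$$\frac{h_j}{a^2}\min(1,y_j^2)=t_{ij}\min(y_j,1/y_j),$$
and $h_1h_j^{-\delta}\le h_1e^{-\delta h_1}\le6\delta^{-3}h_1^{-2}$ for $j\ge2$. It follows that
$$\kappa(a^2)P_i^a(A_i^a)\le C\delta^{-4}h^{-2}\sum_{j=1}^K\mathbb E_0\big[t_{ij}\min(y_j,1/y_j)\big].\tag{10}$$

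By (5), $y_j/|a|$ is nondecreasing in $|a|$. So $y_j$ at least doubles between successive indices $\nu$ of the same parity, and the sum of $\min(y_j,1/y_j)$ over $\nu$ is at most $8$. Summing (10) over $\nu$ and $i$, and using $\sum_{i,j}t_{ij}\le1$, completes the proof. ∎

**The supplementary design.** Fix an integer $\nu_0$, and put
$$b=\frac{12}\eta\log\frac e\eta,\qquad g_\nu=\sup\{g(a):2^\nu\le|a|<2^{\nu+1}\}.$$
Form the nondecreasing list that contains $\lceil bg_\nu\rceil$ copies of $2^\nu$ for each $\nu\ge\nu_0$. Let $\theta'$ consist of its first $n$ terms, and set $\theta_i=\min(\theta_i^*,\theta_i')$.

The load of $\theta$ is at most $\gamma^{-2}+\sum_{\nu\ge\nu_0}\kappa(4^\nu)(1+bg_\nu)$. On the $\nu$-th dyadic interval, $\kappa(4^\nu)\le4\kappa(a^2)$. Applying Lemma 7.4 to near-maximizers of $q$ in these intervals bounds the load by
$$\gamma^{-2}+\frac{Cb}{\delta^4\,\ell_K(4^{\nu_0})^2}+b\sum_{\nu\ge\nu_0}\frac{2\ell_1(4^\nu)}{4^\nu}\Big(1+2^{\nu+1}\max(e,2^{\nu+1})^{1-\delta}\Big).\tag{11}$$
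The series depends only on $\delta$ and $\nu_0$. It converges, since its terms are $O(\nu2^{-\delta\nu})$.

To bound the miss probability, write $\frac1n\sum_kg(x_k)=\Delta_0+\Delta_1$, where $\Delta_0$ collects the entries with $|x_k|<2^{\nu_0}$. If some $|x_k|\ge\theta_n'$, then $M_\theta(x)=0$. Otherwise, each entry with $|x_k|\ge2^{\nu_0}$ is at least as large in magnitude as $bg(x_k)$ or more of the thresholds $\theta_i'$. In both cases Lemma 7.1 gives $M_\theta(x)\le e^{-b\Delta_1}$.

If $\Delta_1\ge\eta/12$, this is at most $\eta$. If not, Lemma 7.3 gives $M_\theta(x)\le R(x)+\eta/2+6\Delta_0$. Therefore
$$M_\theta(x)\le R(x)+\eta\qquad\text{whenever }\Delta_0\le\eta/12.\tag{12}$$

Now choose $\delta$ so that $\gamma^{-2}\le1+\eta/3$, and choose $\nu_0$ so that $\epsilon^{-1/2}\le4^{\nu_0}<4\epsilon^{-1/2}$. Then $\ell_K(4^{\nu_0})\ge H/2$ and $4^{\nu_0}\ge e^{H/2}$. So (11) is at most $1+\eta$ once $H$ is large in terms of $\eta$. For $\epsilon$-sparse $x$, (7) gives $\Delta_0\le C\sqrt\epsilon\le Ce^{-H/2}$, so (12) applies for large $H$. This proves part (ii). ∎

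### B. Proof of Theorem 5.2

For part (i), apply Lemma 7.2 with $h=2$ and with $\delta$ so large that $4\xi\le\eta$. A load of at most $1/(2(1+2\delta)^2)$ gives $w\le1/2$, and the claim follows.

For part (ii), note that (11) and (12) were derived for arbitrary $K$ and $x$. Take $\delta=1/2$, and choose $\nu_0<0$ so that $e2^{\nu_0}+5\cdot4^{\nu_0}\le\eta/12$. By (7), the condition in (12) then holds for every $x$. Since $\ell_K\ge2$, the bound (11) is at most a constant depending only on $\eta$. ∎

### C. Proofs of the Corollaries

*Proof of Corollary 5.3:* Put $u(\beta)=n\mu_\beta^2$. Uniformly on $[\beta_0,\beta_1]$,
$$\frac{d\log u}{d\beta}=(1+o(1))\log n,\qquad \kappa(u(\beta))=(1+o(1))\frac{\chi(\beta)}{r(\beta)\,n^\beta\log n}.\tag{13}$$
In particular, $\mu_\beta$ is increasing in $\beta$ for large $n$. Under (2), a design misses with probability $\mathbb E(1-n^{-\beta})^{N(\mu_\beta)}$.

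For the upper bound, fix $0<c<1/\mathcal I$. For $i\le cn^{\beta_1}$, let $\theta_i=\mu_{\beta(i)}$, where $\beta(i)=\max(\beta_0,\log(i/c)/\log n)$. Let the other thresholds be infinite. By (13), the indices $i\le cn^{\beta_0}$ contribute $O(1/\log n)$ to the load. The others contribute
$$(1+o(1))\sum_{cn^{\beta_0}<i\le cn^{\beta_1}}\frac{c\,\chi(\beta(i))}{r(\beta(i))\,i\log n}\ \longrightarrow\ c\,\mathcal I<1.$$
Also $N(\mu_\beta)\ge\lfloor cn^\beta\rfloor$. Lemma 7.2, with a small fixed $\delta$ and $h\to\infty$, gives $\sup_\beta R_\beta\le e^{-c}+o(1)$.

For the lower bound, suppose that $\sup_\beta R_\beta\le e^{-c'}$ along a subsequence, where $c'>c>1/\mathcal I$. Fix $\eta\in(0,1)$ smaller than both $e^{-c}-e^{-c'}$ and $c\,\mathcal I-1$. The signal is $2n^{-\beta_0}$-sparse with probability tending to one, uniformly in $\beta$. For large $n$, Theorem 5.1(ii) therefore gives a design of load at most $1+\eta$ that misses with probability at most $e^{-c}$ for every $\beta$.

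By Jensen's inequality, $\mathbb EN(\mu_\beta)\ge(c-o(1))n^\beta$ uniformly. Put $v_i=\max(n\theta_i^2,u(\beta_0))$. Then (13) gives
$$(c-o(1))\,\mathcal I\le\mathbb E\int_{\beta_0}^{\beta_1}N(\mu_\beta)\,\kappa(u(\beta))\,d\log u(\beta)\le\mathbb E\sum_i\int_{v_i}^\infty\kappa(u)\frac{du}u.$$
For $t\ge1$, the ratio $\kappa(tv)/\kappa(v)$ tends to $1/t$ as $v\to\infty$, and it is at most $t^{-1/2}$ by (5). Dominated convergence gives $\int_v^\infty\kappa(u)\,du/u\sim\kappa(v)$. The right side above is thus at most $(1+o(1))(1+\eta)$, which contradicts $c\,\mathcal I>1+\eta$. ∎

*Proof of Corollary 5.4:* Note that $D_n=2\log n\,\ell_K(n)\int_0^1\chi$ for large $n$. Fix $\zeta\in(0,1)$, put $D=(1+\zeta)D_n$, and let
$$\theta_i^2=\max(i-1,\zeta)\,D/n,\qquad i=1,\dots,n.$$
The load is
$$\kappa(\zeta D)+\frac2D\sum_{i=1}^{n-1}\frac{\ell_K(iD)}i\ \longrightarrow\ \frac1{1+\zeta}.$$
Moreover, $N(a)\ge\min(n,\,na^2/D-\zeta)$ for every $a$. Lemma 7.1 and Lemma 7.2, with a small fixed $\delta$ and $h=\ell_K(\zeta D)\to\infty$, give
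$$R(x)\le\exp(\zeta-\|x\|_2^2/D)+o(1)$$
uniformly in $x$. Letting $\zeta\to0$ sufficiently slowly proves the upper bound.

For the lower bound, fix $r'>r$ and apply Corollary 5.3 to the constant function $r'\int_0^1\chi$. The resulting signals satisfy $\|x\|_2^2\ge rD_n$ with probability tending to one, uniformly in $\beta$. The minimax risk is therefore at least $e^{-1/\mathcal I}-o(1)$. As $\beta_0\downarrow0$, $\beta_1\uparrow1$ and $r'\downarrow r$, we have $\mathcal I\to1/r$. ∎

*Proof of Corollary 5.5:* Apply Theorem 5.2(ii) with infinitely many looks. This gives a design with $M_\theta\le R+\eta$ and $\sum_i4/u_i\le C_\eta$, where $u_i=m\theta_i^2$. Lower the thresholds where necessary so that every $u_i\le n$. The miss probability does not increase, and now $\sum_i4/u_i\le C_\eta+4$.

Let $\Gamma=C'_\eta\ell_K(n)$ with $C'_\eta\ge1$. Since $\ell_K(n)\le n$, (5) gives $\ell_K(\Gamma n)\le2\sqrt{C'_\eta}\,\ell_K(n)$. With $K$ looks and energy $\Gamma m$, the load is therefore at most
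$$\frac{2\ell_K(\Gamma n)}{\Gamma}\sum_i\frac1{u_i}\le\frac{C_\eta+4}{\sqrt{C'_\eta}}.$$
For large $C'_\eta$ this is at most $1/C_\eta$, and Theorem 5.2(i) applies. ∎
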